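# Optimal Computational Cost of Smooth Minimization over the Trace-Norm Ball

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many gradient–vector products are needed to minimize a smooth convex function over a trace-norm ball. The standard approach nests Lanczos iterations inside the Frank–Wolfe method and uses $\tilde O(\varepsilon^{-3/2})$ products to reach accuracy $\varepsilon$. We show that the optimal exponent for non-negative losses is $6/5$. For an $L$-smooth loss whose minimum over the ball of radius $R$ is at most $F$, the complexity in high dimension is
$$\tilde\Theta\Big(\frac{LR^2}{\varepsilon}\Big(1+\frac F\varepsilon\Big)^{1/5}\Big).$$
More generally, we determine the complexity, up to logarithms, under any prescribed bounds on the singular values of the gradient at the optimum. The upper bound is attained by a procedure called TFW (Tracked Frank–Wolfe), which does not need to know those bounds. The lower bound holds for all randomized algorithms.

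## 1 Introduction

Many learning tasks ask for a large matrix of low complexity. A common convex formulation is
$$\min_{X\in\mathcal B} f(X),\qquad \mathcal B=\{X\in\mathbb R^{m\times n}:\|X\|_*\le R\},\tag{1}$$
where $\|\cdot\|_*$ is the trace norm and $f:\mathbb R^{m\times n}\to\mathbb R$ is convex, with a gradient that is $L$-Lipschitz in the Frobenius norm. Matrix completion, multi-task regression and multi-class classification all take this form [12, 13, 24]. Projecting onto $\mathcal B$ is expensive, so the Frank–Wolfe method is often preferred. It reaches accuracy $\varepsilon$ in $O(\kappa)$ steps, where $\kappa=LR^2/\varepsilon$.

Each step needs a leading singular pair of the current gradient. This pair is approximated in an inner loop that multiplies the gradient by vectors. Following Hazan [11], Jaggi and Sulovský [13] and Jaggi [12] showed that $\tilde O(\varepsilon^{-1/2})$ Lanczos iterations per step suffice. The total is then $\tilde O(\varepsilon^{-3/2})$ products.

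To our knowledge, this exponent has only been improved under further assumptions, such as strong convexity or quadratic growth combined with low-rank solutions [1, 8, 9]. Conditional gradient sliding [15] uses fewer distinct gradients, but still solves $O(\kappa)$ singular vector problems. Greedy methods can use crude singular vectors [21], but their output need not lie in $\mathcal B$.

Known lower bounds treat the two loops separately. Order $\kappa$ rank-one steps can be necessary [12], and Krylov methods are essentially optimal for eigenvector problems [4, 23]. These facts do not determine the cost of (1), because successive inner problems are related. How many products does (1) require?

Section 2 recalls the guarantees for the two loops, and Section 3 states the question precisely. Our main contribution, in Section 4, is an answer that is tight up to logarithmic factors. For a non-negative loss with optimal value at most $F$, it compares with restarting the inner solver at each step as follows.

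| Inner solver | Products, up to logarithms | $F>0$ fixed | $F=O(\varepsilon)$ |
|---|---|---|---|
| Lanczos from scratch [12, 13] | $\kappa^{5/4}(1+F/\varepsilon)^{1/4}$ | $\varepsilon^{-3/2}$ | $\varepsilon^{-5/4}$ |
| Deflation from scratch (Section 4.2) | $\kappa^{6/5}(1+F/\varepsilon)^{1/5}$ | $\varepsilon^{-7/5}$ | $\varepsilon^{-6/5}$ |
| **TFW, and our lower bound** | $\kappa\,(1+F/\varepsilon)^{1/5}$ | $\varepsilon^{-6/5}$ | $\varepsilon^{-1}$ |

We then discuss the limits of the cost model. Complete proofs are in the appendix.

## 2 Setting

### 2.1 Inexact Frank–Wolfe Methods

Replacing $f$ by $X\mapsto f(RX)$, we assume from now on that $R=1$, and that $\kappa=L/\varepsilon\ge1$. We write $d=m+n$ and $\|\cdot\|$ for the spectral norm. Singular values $\sigma_1\ge\sigma_2\ge\cdots$ are padded with zeros.

Smoothness and convexity give, for all $X$ and $Y$ [19, Theorem 2.1.5],
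$$\|\nabla f(X)-\nabla f(Y)\|_F^2\le 2L\big(f(X)-f(Y)-\langle\nabla f(Y),X-Y\rangle\big).\tag{2}$$
Let $X^*$ solve (1), and put $f^*=f(X^*)$ and $G^*=\nabla f(X^*)$. By (2) and first-order optimality,
$$\|\nabla f(X)-G^*\|_F^2\le 2L\,(f(X)-f^*)\qquad\text{for }X\in\mathcal B.\tag{3}$$
In particular, $G^*$ does not depend on the choice of $X^*$.

It is convenient to number the iterates from $t=2$. The method starts at $X_2=0$ and sets
$$X_{t+1}=(1-\gamma_t)X_t+\gamma_tS_t,\qquad\gamma_t=2/t.$$
With $G_t=\nabla f(X_t)$, the direction $S_t\in\mathcal B$ is required to satisfy
$$\langle G_t,S_t\rangle\le-\|G_t\|+L\gamma_t.\tag{4}$$

### 2.2 Convergence Rates

Let $h_t=f(X_t)-f^*$ and $g_t=\max_{S\in\mathcal B}\langle G_t,X_t-S\rangle$. Convexity gives $g_t\ge h_t\ge0$.

**Proposition 1** (Outer loop; Theorem 1 in [12], with our constants). *Under (4),*
$$h_{t+1}\le h_t-\gamma_tg_t+3L\gamma_t^2\quad(t\ge2),\qquad h_t\le 12L/t\quad(t\ge3).\tag{5}$$

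The first inequality follows from smoothness and $\|S_t-X_t\|_F\le2$. The second follows from the first by induction. Using (3) for $t\ge3$ and smoothness for $t=2$, we obtain
$$\|G_t-G^*\|_F^2\le 24L^2/t\qquad(t\ge2).\tag{6}$$

**Proposition 2** (Inner loop; Theorem 4.2 in [14]). *Let $C$ be positive semidefinite of order at most $d$, let $\eta\in(0,1)$ and let $\beta\in(0,1/2]$. From a random start, the Lanczos method uses $O(\eta^{-1/2}\log(d/\beta))$ products with $C$. With probability at least $1-\beta$, it returns a unit vector $z$ with $z^\top Cz\ge(1-\eta)\|C\|$.*

### 2.3 Accuracy Trade-off

Most of the $O(\kappa)$ outer steps require additive accuracy of order $\varepsilon$ in (4). By Proposition 2, each of them costs about $(1+\|G_t\|/\varepsilon)^{1/2}$ products.

If $f\ge0$ on $\mathbb R^{m\times n}$, then $0\le f(X^*-G^*/L)\le f^*-\|G^*\|_F^2/(2L)$. Hence
$$\|G^*\|_F^2\le2Lf^*.\tag{7}$$
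Combining (6) and (7) gives the first line of the table. This calculation ignores that the gradient has few large singular values, and that the previous steps have already explored them.

## 3 Defining the Problem

### 3.1 The Computational Cost

In one *product*, an algorithm chooses a matrix $X$ and a vector $v$, and receives either $\nabla f(X)v$ or $\nabla f(X)^\top v$. This is its only access to $f$. It may be adaptive and randomized, and it computes in exact arithmetic.

An *$\varepsilon$-solution* is a matrix $X\in\mathcal B$ with $f(X)-f^*\le\varepsilon$. An algorithm *solves a class with $N$ products* if, for every $f$ in the class, it returns an $\varepsilon$-solution after at most $N$ products with probability at least $1/2$.

### 3.2 Parameterizing the Gradient

A *profile* is a sequence $s=(s_1\ge s_2\ge\cdots\ge0)$. Let $\mathcal F(s)$ be the class of convex $L$-smooth functions with $\sigma_i(G^*)\le s_i$ for all $i$. Only the gradient at the optimum is restricted. Nothing is assumed about the rank of $X^*$ or the growth of $f$ around it.

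### 3.3 Towards an Optimal Trade-off

Suppose for a moment that the gradient stayed equal to $G^*$. We could spend about $r$ products once to learn its $r$ leading singular pairs. Each of the $\kappa$ inner problems would then involve an unknown matrix of norm at most $s_{r+1}$. This suggests the cost
$$\Phi(s)=\min_{r\in\{0,1,2,\dots\}}\Big\{r+\kappa\sqrt{1+s_{r+1}/\varepsilon}\Big\}.\tag{8}$$
Note that $\Phi(s)\ge\kappa$, and that $\Phi$ is non-decreasing in $s$.

The gradient does move, and (6) only confines it to within order $\varepsilon\sqrt\kappa$ of $G^*$. This is far more than the accuracy that (4) requires. We show that (8) is nevertheless the right answer.

## 4 Results

### 4.1 Optimal Strategy

We use three randomized routines, constructed in the appendix. The matrix $A$ is accessed through products, while $H$ is known explicitly. Each routine fails with probability at most $\beta$, and we put $\ell=\log(d/\beta)$.

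| Routine | Output | Products |
|---|---|---|
| $\mathrm{Norm}(A)$ | $\tau$ with $\lVert A\rVert\le\tau\le2\lVert A\rVert$ | $O(\ell)$ |
| $\mathrm{Sketch}(A,r)$, for $r\ge1$ | $H$ of rank at most $2r+1$ with $\lVert A-H\rVert\le2\sigma_{r+1}(A)$ | $O(r\ell)$ |
| $\mathrm{Direction}(A,H,\tau,\delta)$, for $\tau\ge\lVert A-H\rVert$ | $S\in\mathcal B$ of rank at most one with $\langle A,S\rangle\ge\lVert A\rVert-\delta$ | $O(\ell\sqrt{\tau/\delta})$ |

TFW keeps the outer loop of Section 2.1. It also maintains a low-rank approximation $H_t$ of $G_t$, which preconditions the inner loop. Let $w(t)$ be the largest power of two dividing $t$.

**Algorithm 1 (Tracked Frank–Wolfe).** The inputs are $L$, $\varepsilon$ and a failure probability $p\in(0,1/2]$. Let $K$ be the least power of two with $K\ge12\kappa$. Set $\beta=p/(3dK)$ and $X_2=0$.

For each epoch $T=2,4,\dots,K/2$, set $\delta=L/T$ and do the following for $t=T,\dots,2T-1$.

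1. If $t=T$, try $r=T,2T,4T,\dots$ in turn. For each, compute
$$H_T=\mathrm{Sketch}(G_T,r),\qquad\tau_T=\mathrm{Norm}(G_T-H_T),$$
and stop as soon as $\tau_T\le\delta(r/T)^2$.
2. If $t>T$, put $w=w(t)$ and compute
$$H_t=H_{t-w}+\mathrm{Sketch}(G_t-G_{t-w},\,w),\qquad\tau_t=\mathrm{Norm}(G_t-H_t).$$
3. Set $S_t=-\mathrm{Direction}(G_t,H_t,\tau_t,\delta)$ and $X_{t+1}=(1-\gamma_t)X_t+\gamma_tS_t$.

Return $X_K$.

**Proposition 3** (Upper bound). *Let $f$ be convex and $L$-smooth. With probability at least $1-p$, TFW returns an $\varepsilon$-solution after*
$$O\Big(\Phi\big(\sigma(G^*)\big)\,\log(2\kappa)\,\log(d\kappa/p)\Big)$$
*products. The implied constant is universal.*

**Proposition 4** (Lower bound). *There is a universal constant $c>0$ with the following property. Let $\kappa\ge512$, let $s$ be any profile, and let $\min(m,n)\ge\Phi(s)$. Every algorithm that solves $\mathcal F(s)$ with $N$ products has $N\ge c\,\Phi(s)$. This already holds for the members of $\mathcal F(s)$ of the form $f(X)=\frac L2\|X-Y\|_F^2$.*

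These two results give the complexity of the usual problem classes. Below, $\tilde\Theta$ hides only the two logarithms of Proposition 3.

**Proposition 5** (Bounded gradients and non-negative losses). *Let $\kappa\ge512$.*

*(a) For $\alpha\ge1$ and $\Lambda\ge0$, put $N_\alpha=\kappa+(\kappa^2\Lambda/\varepsilon)^{\alpha/(2\alpha+1)}$. If $\min(m,n)\ge3N_\alpha$, the class of convex $L$-smooth functions with $\sum_i\sigma_i(G^*)^\alpha\le\Lambda^\alpha$ has complexity $\tilde\Theta(N_\alpha)$.*

*(b) For $F\ge0$, put $N_+=\kappa(1+F/\varepsilon)^{1/5}$. If $\min(m,n)\ge7N_+$, the class of non-negative convex $L$-smooth functions with $f^*\le F$ has complexity $\tilde\Theta(N_+)$.*

*The upper bounds hold in every dimension.*

*Sketch of proof (the appendix gives the details).* Smoothness alone allows the gradient to move by $w\delta$ over $w$ steps of an epoch. We show that, on average, it moves by only $O(\sqrt w\,\delta)$ in Frobenius norm. A sketch of rank $O(w)$ therefore captures the change up to spectral error $O(\delta)$ on average. Doing this at all dyadic scales tracks the gradient with polylogarithmically many products per step. Step 1 then finds the balance in (8).

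For the lower bound, we place the optimum near the bottom eigenvectors of a Wishart matrix $W$ of order about $\Phi(s)$. An $\varepsilon$-solution reveals order $\kappa$ orthogonal vectors with small Rayleigh quotients. We show that the trace of the inverse of $W$ compressed to the queried subspace grows at most linearly in the number of queries. This rules out finding those vectors early.

**Remark 1** (Origin of the techniques). The sketch is the randomized subspace iteration of [10], and Direction is a form of preconditioned Lanczos [17]. Trading deflation against iteration appears, for a single matrix, in [3, 16]. Dyadic differences are used for dynamic trace estimation in [25]. Comparing an iterate with an earlier one is a device from the analysis of subgradient methods [22], which are dual to Frank–Wolfe [2].

The stability of Wishart matrices under adaptive queries is due to Braverman et al. [4], and their inverse trace is used in [5]. The main additions here are the bounds on the motion and tracking of the gradient (Lemmas 3 and 4) and the bound for many directions at once (Lemma 5).

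**Remark 2.** Proposition 3 also holds on the spectrahedron $\{X\succeq0:\operatorname{tr}X=1\}$. Start from any feasible point. In Direction, symmetrize $H_t$, work with $-G_t$ and $-H_t$ in place of the dilations, and take $S_t=xx^\top$. The rest of the proof is unchanged, since this set has diameter at most $2$.

### 4.2 Comments and Interpretation

**The number of inner iterations.** For a non-negative loss, TFW uses $\tilde O((1+f^*/\varepsilon)^{1/5})$ products per outer step on average. This is polylogarithmic whenever $f^*=O(\varepsilon)$. That covers models that interpolate the data, and also the goal of reaching a constant multiple of the optimal loss.

**The role of tracking.** Suppose one calls Sketch and Direction afresh at every step. Since $\sigma_{r+1}(G_t)\le\|G_t\|_F/\sqrt r$, the best choice of $r$ gives about $(\|G_t\|_F/\varepsilon)^{2/5}$ products per step. This is the second line of the table in the introduction. Tracking saves the remaining factor $\kappa^{1/5}$.

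**The role of the norm.** For fixed $L$ and $\Lambda>0$, Proposition 5(a) gives the exponent $3\alpha/(2\alpha+1)$. It equals $1$ for a trace-norm bound on the gradient, and $6/5$ for the usual Euclidean Lipschitz bound. It tends to $3/2$ as $\alpha\to\infty$. The classical exponent is therefore needed only for families of problems whose gradients have unbounded Frobenius norm.

### 4.3 On the Usability of the Optimal Strategy

TFW needs neither $f^*$ nor the profile, and it queries gradients only at Frank–Wolfe iterates. In the distributed setting of [24], a product costs $O(d)$ communicated numbers per worker. Proposition 3 thus also bounds the communication per worker by $\tilde O(d\Phi)$, where $\Phi=\Phi(\sigma(G^*))$.

The saving in products requires extra linear algebra. The sketches of one epoch have total rank $\tilde O(\Phi)$. If orthonormal bases for them are stored, each product comes with $\tilde O(d\Phi)$ further operations. Each outer step also needs one singular value decomposition of order $\tilde O(\Phi)$. This overhead is of lower order for dense gradients in sufficiently high dimension, but it can dominate for very sparse gradients.

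The lower bound concerns the product oracle only, and its constant has not been optimized. Some condition on the dimension is necessary, since accelerated projected gradient solves (1) with $O(\min(m,n)\sqrt\kappa)$ products.

## 5 Conclusion and Future Work

In high dimension, the number of gradient–vector products needed for smooth convex minimization over the trace-norm ball is given by (8), up to logarithms. The Frank–Wolfe outer loop attains this cost once its inner problems share a low-rank preconditioner. It remains open to determine the exact logarithmic factors, the complexity when $\min(m,n)$ is much smaller than $\kappa$, and the cost under a memory constraint. We have not studied finite precision or empirical performance.

## 6 Appendix

We use the following standard facts. Write $\mathcal W_k(\nu)$ for the law of $ZZ^\top$, where $Z$ is a $k\times\nu$ standard Gaussian matrix and $\nu\ge k$. This law is rotation invariant.

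- **(F1)** If $W\sim\mathcal W_k(\nu)$, the Schur complement of its leading $j\times j$ block has law $\mathcal W_{k-j}(\nu-j)$. It is independent of the first $j$ columns of $W$ [18, Theorem 3.2.10].
- **(F2)** If also $\nu\ge k+2$, then $\mathbb E\,W^{-1}=I/(\nu-k-1)$ [18, Section 3.2].
- **(F3)** Each of the events $\sigma_1(Z)>\sqrt\nu+\sqrt k+x$ and $\sigma_k(Z)<\sqrt\nu-\sqrt k-x$ has probability at most $e^{-x^2/2}$, for $x\ge0$ [6, Theorem II.13].

### The three routines

For $\mathrm{Norm}(A)$, apply Proposition 2 to $A^\top A$ with $\eta=3/4$, and return $2\|Az\|$.

**Lemma 1** (after [10]). *Sketch can be implemented as specified. It returns $A$ exactly if $2r+1\ge\min(m,n)$.*

*Proof.* If $2r+1\ge\min(m,n)$, read $A$ with $\min(m,n)$ products. Otherwise, let $B=(AA^\top)^jA$ and let $\Omega$ be an $n\times(2r+1)$ standard Gaussian matrix. Let $P$ project orthogonally onto the range of $B\Omega$, and return $H=PA$. This takes $O(r(j+1))$ products.

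Let $V$ contain $r$ leading right singular vectors of $B$. Put $B_2=B(I-VV^\top)$ and $\Omega_1=V^\top\Omega$. The matrix
$$B\Omega\Omega_1^+V^\top=BVV^\top+B_2\Omega\Omega_1^+V^\top$$
has its columns in the range of $P$. Hence
$$\|(I-P)B\|_F^2\le\|B_2\|_F^2+\|B_2\Omega\Omega_1^+\|_F^2.$$
The matrices $B_2\Omega$ and $\Omega_1$ are independent, and $\mathbb E\|\Omega_1^+\|_F^2=1$ by (F2). The right side therefore has mean $2\|B_2\|_F^2\le2d\,\sigma_{r+1}(A)^{4j+2}$.

For a unit vector $y$ with $Py=0$, Jensen's inequality gives $(y^\top AA^\top y)^{2j+1}\le\|B^\top y\|^2$. Thus $\|A-H\|^{4j+2}\le\|(I-P)B\|_F^2$. By Markov's inequality, $\|A-H\|>2\sigma_{r+1}(A)$ has probability at most $2d\cdot2^{-4j-2}$. Some $j=O(\ell)$ makes this at most $\beta$. ∎

**Lemma 2.** *Direction can be implemented as specified.*

*Proof.* Let $\hat A=\begin{pmatrix}0&A\\A^\top&0\end{pmatrix}$, and define $\hat H$ in the same way. Then $\lambda^*:=\lambda_{\max}(\hat A)=\|A\|$ and $\|\hat A-\hat H\|\le\tau$. We maintain a unit vector $x$ and numbers $\lambda,\Delta$ such that
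$$\lambda_{\max}(\hat H)-\tau\le\lambda\le x^\top\hat Ax,\qquad\lambda^*\le\lambda+\Delta.\tag{9}$$
Initially, $x$ is a leading eigenvector of $\hat H$, $\lambda=\lambda_{\max}(\hat H)-\tau$ and $\Delta=2\tau$.

While $\Delta>\delta$, perform the following stage. Put
$$\lambda'=\lambda+\Delta/3,\qquad P=(\lambda'+2\tau)I-\hat H,\qquad C=P^{-1/2}(\hat A-\hat H+2\tau I)P^{-1/2}.$$
The matrix $P\succeq\tau I$ is known explicitly. The matrix $C$ is positive definite, and a product with it costs two products with $A$. For $y=P^{-1/2}z$,
$$z^\top(C-I)z=y^\top(\hat A-\lambda'I)y.\tag{10}$$
Apply Proposition 2 to $C$, with $\eta=\Delta/(11\tau)$ and failure probability $\beta\delta/(3\Delta)$. If the resulting $z$ satisfies $z^\top Cz\ge1$, replace $(x,\lambda)$ by $(y/\|y\|,\lambda')$. In either case, replace $\Delta$ by $2\Delta/3$.

If the test passes, (9) is preserved by (10). If it fails, (9) is preserved provided that $\lambda^*\le\lambda+2\Delta/3$. So suppose that $\lambda^*>\lambda+2\Delta/3$, and let $x^*$ be a leading unit eigenvector of $\hat A$. Then
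$$x^{*\top}(\hat A-\lambda'I)x^*\ge\Delta/3,\qquad x^{*\top}Px^*\le\lambda'+2\tau-(\lambda^*-\tau)\le3\tau.$$
By (10), $\|C\|\ge1+\Delta/(9\tau)$. Since $\Delta\le2\tau$, we get $(1-\eta)\|C\|\ge1$. Thus the test passes whenever the Lanczos call succeeds.

At termination, write $x=(u,v)$ and return $S=2uv^\top$. Then $\|S\|_*=2\|u\|\|v\|\le1$ and $\langle A,S\rangle=x^\top\hat Ax\ge\|A\|-\delta$.

Over the stages, the values of $\Delta/\delta$ exceed $1$ and form a geometric progression with ratio $2/3$. The failure probabilities therefore sum to at most $\beta$. The number of products is
$$\sum_\Delta O\Big(\sqrt{\tau/\Delta}\,\big(\ell+\log(3\Delta/\delta)\big)\Big)=O\big(\ell\sqrt{\tau/\delta}\big).\qquad∎$$

### Proof of Proposition 3

Step 1 of TFW stops after at most $d$ trials, because Sketch eventually becomes exact and Norm then returns $0$. Each outer step thus makes at most $3d$ calls to the routines. By a union bound, all calls succeed with probability at least $1-p$. We work on this event.

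Since $\delta=L/T\le L\gamma_t$ in epoch $T$, condition (4) holds. Proposition 1 gives $h_K\le12L/K\le\varepsilon$. It remains to count the products.

**Lemma 3** (Motion of the gradient). *For every epoch $T$ and every power of two $w\le T/2$,*
$$\sum_{\substack{T<t<2T\\ w(t)=w}}\|G_t-G_{t-w}\|_F^2\le\frac{1152L^2}{T}.$$

*Proof.* For $T=2$, the only term is $\|G_3-G_2\|_F^2\le4L^2$. Let $T\ge4$, and put $a_u=\gamma_ug_u+3L\gamma_u^2$.

Fix $3\le u\le t$. We can write $X_t=(1-\theta)X_u+\theta S$ with $S\in\mathcal B$ and
$$\theta=1-\prod_{i=u}^{t-1}(1-\gamma_i)\le(t-u)\gamma_u.$$
Hence $\langle G_u,X_u-X_t\rangle\le(t-u)\gamma_ug_u$. Also, (5) and $g_i\ge0$ give $f(X_t)-f(X_u)\le3L(t-u)\gamma_u^2$. Substituting both bounds into (2),
$$\|G_t-G_u\|_F^2\le2L\,(t-u)\,a_u.\tag{11}$$

By (5) again, $a_u\le h_u-h_{u+1}+24L/u^2$. So for $U\ge3$,
$$\sum_{u=U}^{K-1}a_u\le\frac{12L}{U}+\frac{24L}{U-1}\le\frac{48L}{U}.\tag{12}$$

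Now take $t\in(T,2T)$ with $w(t)=w$. For each of the $w$ integers $u\in(t-2w,t-w]$, inequality (11) gives
$$\|G_t-G_{t-w}\|_F^2\le2\|G_t-G_u\|_F^2+2\|G_{t-w}-G_u\|_F^2\le12Lw\,a_u.$$
Averaging over $u$ bounds the left side by $12L\sum_{u\in(t-2w,t-w]}a_u$. These intervals are disjoint for different $t$, and they contain only integers $u\ge T/2+1\ge3$. By (12), the total is at most $12L\cdot96L/T$. ∎

**Lemma 4** (Tracking error). *Let $e_t=\|G_t-H_t\|$. In every epoch,*
$$\frac1T\sum_{t=T}^{2T-1}e_t\le e_T+48\,\delta\log_2T.$$

*Proof.* We have $\sigma_{w+1}(A)\le\|A\|_F/\sqrt w$ for every matrix $A$. So for $t>T$, step 2 gives
$$e_t\le e_{t-w(t)}+2\|G_t-G_{t-w(t)}\|_F/\sqrt{w(t)}.$$
Iterate this along the chain $t\mapsto t-w(t)$, which deletes the lowest non-zero binary digit, until it reaches $T$. An index $u\in(T,2T)$ lies in the chain of $t$ exactly when $u\le t<u+w(u)$. Therefore
$$\sum_{t=T}^{2T-1}e_t\le Te_T+2\sum_{u=T+1}^{2T-1}\sqrt{w(u)}\,\|G_u-G_{u-w(u)}\|_F.$$
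Each of the $\log_2T$ possible values of $w$ is taken by $T/(2w)$ indices. By Cauchy–Schwarz and Lemma 3, these indices contribute at most
$$2\sqrt{T/2}\,\sqrt{1152L^2/T}=48L=48T\delta.\qquad∎$$

**The rank chosen in step 1.** Let $r_0$ attain the minimum in $\Phi=\Phi(\sigma(G^*))$, and put $\sigma=\sigma_{r_0+1}(G^*)$. For $r\ge r_0+T$, Weyl's inequality and (6) give
$$\sigma_{r+1}(G_T)\le\sigma+\sigma_{T+1}(G_T-G^*)\le\sigma+\|G_T-G^*\|_F/\sqrt T\le\sigma+5\delta.$$
For such $r$ we have $\tau_T\le4\sigma+20\delta$. The test in step 1 therefore passes whenever
$$r\ge r_0+5T\sqrt{1+\sigma/\delta}.$$
The final value $r_T$ is at most twice this threshold. Since $T<12\kappa$ and $\delta>\varepsilon/12$, we conclude that $r_T=O(\Phi)$.

**The cost of an epoch.** Step 1 uses $O(\ell r_T)$ products, since the ranks double. Step 2 uses $O(\ell\sum_{T<t<2T}w(t))=O(\ell T\log T)$ products.

For step 3, recall that $\tau_t\le2e_t$ and $e_T\le\tau_T\le\delta(r_T/T)^2$. Concavity and Lemma 4 give
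$$\sum_{t=T}^{2T-1}\sqrt{\tau_t/\delta}\le T\sqrt{2(r_T/T)^2+96\log_2T}=O\big(r_T+T\sqrt{\log T}\big).$$
An epoch thus costs $O(\ell(\Phi+T\log T))$. There are fewer than $\log_2K$ epochs, and $K=O(\kappa)=O(\Phi)$. The total is $O(\ell\,\Phi\log(2\kappa))$, with $\ell=O(\log(d\kappa/p))$. ∎

### Proof of Proposition 4

In the next two lemmas, $q\ge1$ is an integer and $W=ZZ^\top\sim\mathcal W_D(D+q+1)$.

**Lemma 5** (Adaptive queries). *Let $j<D$. Let $V=[v_1,\dots,v_j]$ have orthonormal columns, where each $v_i$ is a function of $Wv_1,\dots,Wv_{i-1}$ and of a random seed independent of $W$. Then*
$$\mathbb E\operatorname{tr}\big((V^\top WV)^{-1}\big)\le j/q.$$

*Proof.* Condition on the seed. Complete $V$ to an orthogonal matrix $[V,U]$, as a function of the answers. Let $\Sigma$ be the Schur complement of $V^\top WV$ in this basis, so that
$$W=WV(V^\top WV)^{-1}V^\top W+U\Sigma U^\top.\tag{13}$$

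Following [4], we claim that $\Sigma\sim\mathcal W_{D-j}(D-j+q+1)$ conditionally on the answers. This is clear for $j=0$. Suppose it holds after $j$ queries. The first term in (13) is then known. By rotation invariance, we may take the next query to be the first column of $U$. Its answer reveals exactly the first column of $\Sigma$. The next Schur complement is that of $\Sigma_{11}$ in $\Sigma$, so (F1) completes the induction.

In the basis $[V,U]$, the block inversion formula shows that the first diagonal block of $W^{-1}$ dominates $(V^\top WV)^{-1}$. The second diagonal block equals $\Sigma^{-1}$. By (F2),
$$\mathbb E\operatorname{tr}\big((V^\top WV)^{-1}\big)\le\mathbb E\operatorname{tr}W^{-1}-\mathbb E\operatorname{tr}\Sigma^{-1}=\frac Dq-\frac{D-j}q.\qquad∎$$

The next estimate is of a known type [20]. We include a short proof.

**Lemma 6** (Small eigenvalues). *If $D\ge100q$, then with probability at least $0.95$, $\|W\|\le9D$ and $W$ has at least $q$ eigenvalues that are at most $5184\,q^2/D$.*

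*Proof.* Split $Z$ into its first $D-q$ rows $Z_1$ and its last $q$ rows $Z_2$. Put
$$W_1=Z_1Z_1^\top,\qquad\Gamma=W_1^{-1/2}Z_1Z_2^\top,\qquad B=\begin{pmatrix}-W_1^{-1/2}\Gamma\\ I_q\end{pmatrix}.$$
The rows of $W_1^{-1/2}Z_1$ are orthonormal. So $\Gamma$ is a $(D-q)\times q$ standard Gaussian matrix, independent of $Z_1$. The matrix $\Sigma=B^\top WB$ is the Schur complement of $W_1$ in $W$, and has law $\mathcal W_q(2q+1)$.

Let $Q$ be an orthonormal basis of the range of $\Gamma$, chosen as a function of $\Gamma$. Then $\Sigma'=(Q^\top W_1^{-1}Q)^{-1}$ is a Schur complement of $W_1$ in a basis independent of $W_1$. By (F1), it has law $\mathcal W_q(3q+1)$. For every $y$,
$$\|By\|^2\ge y^\top\Gamma^\top W_1^{-1}\Gamma y\ge\sigma_q(\Gamma)^2\|y\|^2/\|\Sigma'\|.$$
On the $q$-dimensional range of $B$, the Rayleigh quotient of $W$ is therefore at most $\|\Sigma\|\|\Sigma'\|/\sigma_q(\Gamma)^2$.

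Apply (F3) four times with $x=3$. With probability at least $1-4e^{-9/2}\ge0.95$,
$$\|\Sigma\|\le36q,\qquad\|\Sigma'\|\le36q,\qquad\sigma_q(\Gamma)^2\ge D/4,\qquad\|W\|\le9D.$$
The min–max principle finishes the proof. ∎

Now fix an algorithm that solves the least-squares members of $\mathcal F(s)$ with $N$ products. On any input, we stop it after $N$ products, and we replace a missing or infeasible output by $0$. Call the output $\hat X$. The matrices below are padded with zeros to size $m\times n$.

**Step 1: $N\ge\kappa/256$.** Let $k=\lfloor\kappa/64\rfloor\ge8$, and suppose that $N\le k/2$. Take $f(X)=\frac L2\|X-Y\|_F^2$ with $Y=\Gamma/(2k^{3/2})$, where $\Gamma$ is a $k\times k$ standard Gaussian matrix.

By Markov's inequality, $\|\Gamma\|_F\le2k$ with probability at least $3/4$. In that case $\|Y\|_*\le\sqrt k\|Y\|_F\le1$, so $f^*=0$, $G^*=0$ and $f\in\mathcal F(s)$. Hence $f(\hat X)\le\varepsilon$ with probability at least $3/8$.

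On the other hand, each product reveals at most $k$ linear functionals of $\Gamma$. Given the seed and the answers, the projection of $\Gamma$ onto a known subspace of dimension $\nu\ge k^2/2$ is still standard Gaussian. Its squared distance to any fixed point stochastically dominates $\chi^2_\nu$. Chebyshev's inequality gives $\mathbb P(\chi^2_\nu\le\nu/4)\le32/(9\nu)\le1/9$. So with probability at least $8/9$,
$$f(\hat X)>\frac L2\cdot\frac{k^2/8}{4k^3}=\frac L{64k}\ge\varepsilon.$$
This is a contradiction. Therefore $N>k/2\ge\kappa/256$.

**Step 2: the Wishart instance.** Put
$$q=\lceil\kappa\rceil,\qquad a=300,\qquad D=\lfloor\Phi(s)/2\rfloor.$$
If $D<5200a^2q$, then $\Phi(s)=O(\kappa)$ and Step 1 proves the proposition. So assume that $D\ge5200a^2q$. We may also assume that $N\le D/2$.

Taking $r=D-1$ in (8) gives $\kappa\sqrt{1+s_D/\varepsilon}\ge D$. Hence
$$s_D\ge\mu:=\frac{\varepsilon D^2}{2\kappa^2}.$$
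Draw $W\sim\mathcal W_D(D+q+1)$ and define
$$M=\mu\Big(I_D-\frac W{9D}\Big),\qquad f(X)=\frac L2\Big\|X-\frac ML\Big\|_F^2.$$
Any gradient–vector product can be simulated with one product with $W$.

On the event of Lemma 6, $0\preceq M\preceq\mu I$. The projection $X^*$ of $M/L$ onto $\mathcal B$ is obtained by soft-thresholding its eigenvalues (see [7] for the threshold). So $G^*=LX^*-M$ has rank at most $D$ and norm at most $\mu$. Thus $f\in\mathcal F(s)$. Let $\mathcal E$ be the event that the conclusion of Lemma 6 holds and $\hat X$ is an $\varepsilon$-solution. Then $\mathbb P(\mathcal E)\ge0.45$.

**Step 3: structure of the output on $\mathcal E$.** Up to an additive constant, $f$ equals
$$\varphi(X)=\frac L2\|X\|_F^2+\big(\mu-\langle M,X\rangle\big),$$
and both terms are non-negative on $\mathcal B$. Let $\Pi$ project onto the $q$ bottom eigenvectors of $W$. Then $\Pi/q\in\mathcal B$, and since $q\le(1+1/512)\kappa$,
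$$\varphi(\hat X)\le\varphi(\Pi/q)+\varepsilon\le\frac\varepsilon2+288\,\varepsilon\frac{q^2}{\kappa^2}+\varepsilon\le a\varepsilon.$$

Replace $\hat X$ by its leading $D\times D$ block. This increases neither its trace norm nor $\varphi$. Write its singular value decomposition as $\sum_{i=1}^Dx_iu_iz_i^\top$, and put $\omega_i=z_i^\top Wz_i>0$. Since $0\preceq M\preceq\mu I$,
$$u_i^\top Mz_i\le\tfrac12\big(u_i^\top Mu_i+z_i^\top Mz_i\big)\le\mu-\frac{\mu\,\omega_i}{18D}.$$
It follows that
$$\frac L2\sum_ix_i^2+\mu\Big(1-\sum_ix_i\Big)+\frac\mu{18D}\sum_ix_i\omega_i\le a\varepsilon.$$
Each of the three terms is non-negative, so
$$\sum_ix_i^2\le\frac{2a}\kappa,\qquad\sum_ix_i\ge1-\frac{2a\kappa^2}{D^2}\ge\frac34,\qquad\sum_ix_i\omega_i\le\frac{36a\kappa^2}D.\tag{14}$$
Let $\mathcal I=\{i:x_i\le8a/\kappa\}$. The first bound in (14) gives $\sum_{i\notin\mathcal I}x_i\le1/4$. Hence $\sum_{i\in\mathcal I}x_i\ge1/2$.

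**Step 4: querying the output.** The block of $\hat X$, its decomposition and the set $\mathcal I$ can be computed whether or not $\mathcal E$ holds. Define $\pi_i=\kappa x_i/(8a)$ for $i\in\mathcal I$, and $\pi_i=0$ otherwise. Then $\pi\in[0,1]^D$ and $\sum_i\pi_i\le q$. So $\pi$ is a convex combination of indicator vectors of sets of size at most $q$. Using fresh randomness, draw such a set $J$ with $\mathbb P(i\in J)=\pi_i$.

Query $Wz_i$ for all $i\in J$. Orthonormalize all the queries in order, discard redundant ones, and add further queries until there are exactly $N+q<D$. The resulting matrix $V$ satisfies the hypothesis of Lemma 5.

The vectors $V^\top z_i$, for $i\in J$, are orthonormal. Also, $y^\top A^{-1}y\ge1/(y^\top Ay)$ for every unit vector $y$ and every $A\succ0$. Therefore
$$\operatorname{tr}\big((V^\top WV)^{-1}\big)\ge\sum_{i\in J}\frac1{\omega_i}.$$
On $\mathcal E$, Cauchy–Schwarz and (14) bound the mean of the right side over $J$:
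$$\frac\kappa{8a}\sum_{i\in\mathcal I}\frac{x_i}{\omega_i}\ge\frac\kappa{8a}\cdot\frac{(\sum_{i\in\mathcal I}x_i)^2}{\sum_ix_i\omega_i}\ge\frac D{1152\,a^2\kappa}.$$
Lemma 5 now yields
$$\frac{N+q}q\ge0.45\cdot\frac D{1152\,a^2\kappa}.$$
Since $q\ge\kappa$, we get $N+q\ge D/(2600a^2)$. Since $q\le D/(5200a^2)$, we conclude that $N\ge D/(5200a^2)\ge c\,\Phi(s)$. ∎

### Proof of Proposition 5

**(a)** Put $b=(\kappa^2\Lambda/\varepsilon)^{\alpha/(2\alpha+1)}$, so that $N_\alpha=\kappa+b$. Let $r=\lceil N_\alpha\rceil$. Then
$$\kappa\sqrt{\Lambda r^{-1/\alpha}/\varepsilon}=b\,(b/r)^{1/(2\alpha)}\le b.\tag{15}$$
Every function in the class has $\sigma_{r+1}(G^*)\le\Lambda r^{-1/\alpha}$. So $\Phi(\sigma(G^*))\le r+\kappa+b\le3N_\alpha$, and Proposition 3 gives the upper bound.

For the lower bound, let $s_i=\Lambda r^{-1/\alpha}$ for $i\le r$, and $s_i=0$ afterwards. The class contains $\mathcal F(s)$, and
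$$\Phi(s)=\min\Big\{r+\kappa,\ \kappa\sqrt{1+\Lambda r^{-1/\alpha}/\varepsilon}\Big\}\le3N_\alpha.$$
If $b<\kappa$, then $\Phi(s)\ge\kappa\ge N_\alpha/2$. Otherwise $r\le3b$, and (15) gives $\Phi(s)\ge b/\sqrt3\ge N_\alpha/4$. In both cases Proposition 4 gives the lower bound.

**(b)** Take $\alpha=2$ and $\Lambda=\sqrt{2LF}$. Then $N_2=\kappa+\kappa(2F/\varepsilon)^{1/5}$, which lies between $N_+$ and $\frac73N_+$. The upper bound follows from (a) and (7).

The lower bound in (a) uses only least-squares functions. These are non-negative and satisfy $f^*=\|G^*\|_F^2/(2L)\le F$, so they belong to the class. ∎
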